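# Frequency-Limited Reduction of Lightly Damped Network Systems with Physical Structure Preservation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection reduces a mass-damper-spring network to a small model that is generally not a network, whereas clustering keeps the network form but may need many vertices. This paper shows that, under light damping, a sufficiently accurate symmetric model of order $d$ with uniform damping can be converted into a physical network with the original terminals and at most $2d+r_0$ vertices. The terminal transfer function changes by at most $\epsilon$ at all frequencies above a chosen cutoff $\omega_0$, including the resonance peaks. If all natural frequencies of the network and the model exceed the cutoff, the bound holds at every frequency. The overhead $r_0$ is exponential in a polynomial of $1/\epsilon$, $1/\omega_0$ and the normalized total terminal mass, but is independent of the network size, of $d$, and of how light the damping is. Consequently, a network with $m$ terminals and possibly non-proportional damping between $\gamma M$ and a fixed multiple of $\gamma M$, where $M$ is the inertia matrix, has a physical reduced model with $O(m\gamma^{-1}\log(2/\gamma))$ vertices plus an overhead, at fixed accuracy and cutoff. Finally, an example shows that this dependence on $\gamma$ is optimal up to the logarithm, and that clustering-based projection can need $e^{c/\gamma}$ clusters.

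## I. INTRODUCTION

Vibrating structures, RLC circuits and linearized power grids are commonly modeled as masses joined by dampers and springs. Such a network interacts with its surroundings through a few terminals. A useful reduced model reproduces the response at these terminals and is itself a network with positive elements, so that it can be built or connected in place of the original. This is hardest to achieve when the damping is light, since the response then has many sharp resonances.

Clustering is the standard way to retain the network form; see the survey [2]. For second-order networks, Cheng, Kawano and Scherpen [1] merge vertices with similar transfer functions and evaluate the resulting error from a network Gramian. Error formulas and bounds for given partitions appear in [3]–[5], and partitions that keep every terminal are studied in [6]. These results do not compare the number of vertices required with the order of an unstructured model. The experiments in [6] show the familiar trade-off: balanced truncation is more accurate, but its result is not a network. Kron reduction [7] retains both the terminals and the network form, but is in general exact only at zero frequency.

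Another approach is to reduce first and recover a graph afterwards. In [8], and in [9] for proportionally damped second-order systems, a change of coordinates gives the reduced coupling matrix a Laplacian sign pattern. The same transformation acts on the input matrix, so an input is in general no longer a force on one vertex. Implementing such an input requires levers or transformers.

The difficulty is therefore one of network synthesis. For a single terminal and uniform damping, a continued fraction gives a chain of masses and springs [10]. For several terminals, realization at one fixed frequency is treated in [11]. Realization at all frequencies is known for undamped and Rayleigh-damped elastic networks in two and three dimensions [12], [13], where the geometry provides levers. Networks with scalar displacements have no levers. For these we know of no earlier bound that relates the size of a multi-terminal physical model to the order of an unstructured one, uniformly in the damping. This paper gives such a bound. Its contributions are as follows.

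First, we convert any sufficiently accurate, uniformly damped modal model of a lightly damped network into a physical network (Theorem 1). A model of order $d$ needs $2d+r_0$ vertices, and the absolute error is at most $\epsilon$ above a cutoff frequency $\omega_0$. The overhead $r_0$ depends only on $\epsilon$, $\omega_0$ and the terminal masses. Thus the sign constraints of a network restrict only the coarse shape of its spectrum, up to an error $\epsilon$. The individual resonances can be prescribed at a cost of two vertices each.

Second, we derive an a priori order for non-proportional damping with $\gamma M\preccurlyeq D\preccurlyeq\rho\gamma M$ (Theorem 2). For fixed $\epsilon$, $\omega_0$, $\rho$ and terminals, $O(\gamma^{-1}\log(2/\gamma))$ vertices suffice, whatever the size and topology of the network.

Third, we exhibit networks with two terminals for which, at a fixed accuracy on a fixed band, every linear model has order at least $c/\gamma$ and every clustering-based projection has at least $e^{c/\gamma}$ clusters (Theorem 3). No rule for selecting clusters can close this gap.

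The construction uses several known ideas. The transfer of modes between two operators with nearly equal spectra is inspired by Berg's gradual exchange technique [14]. We complete a contraction to an isometry as in Halmos [15], and remove signs by doubling vertices as in Gremban [16]. The new step is to combine these ideas so that the inputs remain point forces, the modes above the cutoff are embedded exactly, and all other resonances are suppressed.

Section II states the problem. Section III builds a coarse network by clustering. Section IV extends it to a physical realization and analyzes the error. Section V presents the example, and Section VI concludes.

*Notation:* $\|A\|$ and $\|A\|_F$ are the spectral and Frobenius norms, and $|A|$ is the entrywise absolute value. The symbols $\succcurlyeq$ and $\geq$ denote the semidefinite and entrywise orders. Blocks are stacked by $\mathrm{col}(\cdot)$. The matrix $E$ consists of the first $m$ columns of an identity matrix of the appropriate size. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

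## II. PROBLEM FORMULATION

A symmetric matrix is a *Z-matrix* if its off-diagonal entries are nonpositive. It is a *grounded Laplacian* if, in addition, its row sums are nonnegative. We use the standard fact that the inverse of a positive definite Z-matrix is entrywise nonnegative, and positive on each connected component of its graph.

Consider the system and its terminal transfer function

$$\Sigma:\ M\ddot x+D\dot x+Lx=Fu,\qquad G(s)=F^T(s^2M+sD+L)^{-1}F, \tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$.

**Definition 1.** *The system $\Sigma$ is a **physical network** if $M\succ0$ is diagonal, $D$ and $L$ are grounded Laplacians, and $F=E\,\mathrm{diag}(f_1,\dots,f_m)$ with all $f_a>0$. The first $m$ vertices are its **terminals**. Two networks have the **same terminals** if they have the same $f_1,\dots,f_m$. A physical network is **floating** if $D\succ0$ and $L$ is the Laplacian of a connected graph.*

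Floating networks satisfy the structural conditions of [1]. The following assumption only fixes the units of time, mass and input.

**Assumption 1.** *$\Sigma$ is a physical network with $L\preccurlyeq M$, $D\preccurlyeq M$, $\min_{a\le m}M_{aa}=1$ and $f_a=\sqrt{M_{aa}}$.*

We write $\mu=\sum_{a\le m}M_{aa}\geq m$ for the total terminal mass. Under Assumption 1, $M^{-1/2}F=E$, and all natural frequencies lie in $[0,1]$.

**Definition 2.** *A **modal model** of order $d$ and damping rate $\gamma\in(0,1]$ is a transfer function*

$$\tilde G(s)=B^T\big((s^2+\gamma s)I+\Lambda\big)^{-1}B, \tag{2}$$

*where $\Lambda$ is diagonal, $0\preccurlyeq\Lambda\preccurlyeq4I$, $B\in\mathbb R^{d\times m}$ and $\|B\|\le1$.*

**Remark 1.** *If $D=\gamma M$, every Galerkin projection of $\Sigma$ is a modal model, whichever subspace is used. It need not be the response of a physical network of any size. For instance, a physical network satisfies $G(s)\geq0$ for real $s>0$, and a projection can violate this inequality.*

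For a cutoff $\omega_0\geq0$, errors are measured by

$$\|G\|_{\omega_0}=\sup\{(1+|s|^2)\|G(s)\|:\ \mathrm{Re}\,s\geq0,\ |s|\geq\omega_0\}. \tag{3}$$

An error of $\epsilon$ in (3) bounds the $\mathcal H_\infty$ error by $\epsilon$ and the $\mathcal H_2$ error by $\sqrt m\,\epsilon/2$ on the band $|\omega|\geq\omega_0$. This holds for both terminal positions and terminal velocities.

**Problem 1.** *Given $\Sigma$ and $\epsilon,\omega_0\in(0,1]$, find a small physical network $\hat\Sigma$ with the same terminals whose transfer function satisfies $\|G-\hat G\|_{\omega_0}\le\epsilon$.*

The peaks of $G$ can have height of order $1/\gamma$, so the required relative accuracy at a peak tends to zero with the damping.

## III. CLUSTERING-BASED COARSE MODEL

This section first obtains a network of bounded size that is accurate away from the imaginary axis. It then links that network to a modal model.

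For a partition of the vertices with characteristic matrix $P$, the *clustered model* of [1] is $(P^TMP,P^TDP,P^TLP,P^TF)$. If the terminals are singleton clusters, it has the same terminals and satisfies Assumption 1. It is floating whenever $\Sigma$ is.

**Lemma 1.** *Let $0<\alpha\le1/\mu$. There is a partition into at most $\exp(C\alpha^{-5})$ clusters, with singleton terminals, whose clustered model satisfies*

$$(1+|s|^2)\|G(s)-G_{\rm c}(s)\|\le\alpha\quad\text{whenever }\mathrm{Re}\,s\geq\alpha\text{ or }|s|\geq5.$$

*Proof.* The derivatives at $t=0$ of the impulse response of $x$ are

$$y_0=0,\qquad y_1=M^{-1}F,\qquad y_{j+2}=-M^{-1}(Dy_{j+1}+Ly_j).$$

The matrices $M^{-1}D$ and $M^{-1}L$ are contractions in the norm $\|x\|_M=\|M^{1/2}x\|$. By diagonal dominance, they have norm at most $2$ in each of the norms $\max_i|x_i|$ and $\sum_iM_{ii}|x_i|$. Hence $\|y_j\|_M\le2^j$, and the columns of $y_j$ are bounded by $4^j$ and $4^j\sqrt\mu$ in the latter two norms.

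Let $q=\lceil C\alpha^{-2}\rceil$. Round the entries of $y_1,\dots,y_q$ toward zero to multiples of $\xi=16^{-q}\mu^{-2}$. Merge the non-terminal vertices whose rounded entries all agree. The logarithm of the number of clusters is at most $Cmq(q+\log\mu)\le C\alpha^{-5}$.

Let $\Pi$ be the $M$-orthogonal projection onto the range of $P$. The squared rounding error of an entry $x_i$ is at most $\xi|x_i|$. Therefore $\|(I-\Pi)y_j\|_M\le2^{-q}$ for $j\le q$.

The derivatives $\hat y_j$ of the lifted clustered response have the same initial values and obey the same recursion, with $\Pi$ applied to its right-hand side. Thus $e_j=\|y_j-\hat y_j\|_M$ satisfies $e_{j+2}\le e_{j+1}+e_j+2^{-q}$ for $j+2\le q$, and $e_j\le2^{j+1}$ for all $j$. It follows that $e_j\le4^j2^{-q}$ for all $j$.

For $|s|\geq5$, the Laurent series gives an error of at most $20\cdot2^{-q}|s|^{-2}$. Both impulse responses have $M$-norm at most $t$ at time $t$, since their energy does not increase. For $\mathrm{Re}\,s\geq\alpha$, the error is consequently at most

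$$\int_0^{q/8}2^{-q}e^{4t}\,dt+2\int_{q/8}^\infty te^{-\alpha t}\,dt\le\frac{\alpha}{26},$$

provided the constant in $q$ is large enough. The two estimates prove the lemma. □

The next lemma says that agreement at a distance from the spectrum yields an approximate embedding of the modes. Its rank does not depend on the number of modes.

**Lemma 2.** *Let $A_{\rm c}$ be symmetric with $0\preccurlyeq A_{\rm c}\preccurlyeq4I$, and let $\Lambda,B$ be as in Definition 2. Let $k$ be a positive integer and $\sigma=k^{-9}$. Suppose that*

$$\|E^T(zI+A_{\rm c})^{-1}E-B^T(zI+\Lambda)^{-1}B\|\le3\sigma \tag{4}$$

*for all $z=-\lambda+i\sigma$ with $\lambda\in[-1,5]$. Then there is a real matrix $T$ of rank at most $6mk$ such that*

$$E^TT=B^T,\quad\|T\|\le1+\frac Ck,\quad\|TB-E\|\le\frac Ck,\quad\|A_{\rm c}T-T\Lambda\|\le\frac Ck. \tag{5}$$

*Proof.* The functions $\phi_l(\lambda)=\max(0,1-|k\lambda-l|)$, $l=0,\dots,4k$, sum to one on $[0,4]$. Put

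$$\psi_l=\sqrt{\phi_l},\qquad X_l=\psi_l(A_{\rm c})E,\qquad Y_l=\psi_l(\Lambda)B.$$

Convolution with the Poisson kernel $p(t)=\sigma/(\pi(t^2+\sigma^2))$ changes $\phi_l$ by at most $\int p(t)\sqrt{k|t|}\,dt=C\sqrt{k\sigma}$. Integrating the imaginary part of the difference in (4) against $\phi_l(\lambda)$ therefore gives

$$\|X_l^TX_l-Y_l^TY_l\|\le\xi:=Ck^{-4}.$$

Let $\Gamma_l=X_l^TX_l+\xi I$ and $T_l=X_l\Gamma_l^{-1}Y_l^T$. Both $X_l\Gamma_l^{-1/2}$ and $Y_l\Gamma_l^{-1/2}$ are contractions, so

$$\|T_l\|\le1,\qquad\|T_lY_l-X_l\|\le2\sqrt\xi,\qquad\|T_l^TX_l-Y_l\|\le\sqrt\xi.$$

The ranges of $T_l$ and $T_l^T$ lie in the spectral subspaces of $A_{\rm c}$ and $\Lambda$ for the interval $|\lambda-l/k|\le1/k$. Hence $\|A_{\rm c}T_l-T_l\Lambda\|\le2/k$.

Define $T'=\sum_l\psi_l(A_{\rm c})T_l\psi_l(\Lambda)$. Since $\mathrm{col}(\psi_l(A_{\rm c}))$ and $\mathrm{col}(\psi_l(\Lambda))$ are isometries, $\|T'\|\le1$ and $\|A_{\rm c}T'-T'\Lambda\|\le2/k$. Moreover, $\sum_l\psi_l(A_{\rm c})X_l=E$ and $\sum_l\psi_l(\Lambda)Y_l=B$, so

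$$\|T'B-E\|+\|T'^TE-B\|\le Ck\sqrt\xi\le C/k.$$

The matrix $T=T'+E(B^T-E^TT')$ has all the stated properties. □

## IV. PHYSICAL REALIZATION OF MODAL MODELS

We now state the main result. Its proof occupies Sections IV-A to IV-C, and Section IV-D applies it to Problem 1.

**Theorem 1.** *There is an absolute constant $C_0\geq1$ with the following property. Let $\epsilon,\omega_0\in(0,1]$ and $\delta=(\epsilon\omega_0/(2\mu))^{C_0}$. Let $\Sigma$ satisfy Assumption 1 with $D\preccurlyeq\delta M$. Let $\tilde G$ be a modal model of order $d$ and damping rate $\gamma\le\delta$ such that*

$$\|G(s)-\tilde G(s)\|\le\delta\quad\text{for }\mathrm{Re}\,s\geq\delta. \tag{6}$$

1) *There is a floating physical network with the same terminals and at most $2d+e^{1/\delta}$ vertices such that $\|\hat G-\tilde G\|_{\omega_0}\le\epsilon$.*
2) *If also $L\succcurlyeq\omega_0^2M$ and $\Lambda\succcurlyeq\omega_0^2I$, there is a physical network with springs to ground, the same terminals and the same size bound such that $\|\hat G-\tilde G\|_0\le\epsilon$.*

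In the proof, $\mathcal O(t)$ denotes a quantity of spectral norm at most $(2\mu/\omega_0)^Ct$, and $\mathcal O_F(t)$ denotes the same bound in the Frobenius norm. Put

$$\theta=\frac1{\lceil(2\mu/(\epsilon\omega_0))^{C_1}\rceil}.$$

The implied constants below do not depend on $C_1$. We choose this absolute constant so large that the finitely many terms $\mathcal O(\theta)$ are as small as required. The other parameters are

$$k=\theta^{-56},\quad\ell=\theta^{-28},\quad g=\theta^{49},\quad\kappa=\theta^{12},\quad\chi=\sqrt{1-\theta^8},\quad\lambda_0=\omega_0^2/4.$$

With $\sigma=k^{-9}$, choose $C_0$ so that $\delta\le\sigma^6$.

*A. Exact Embedding of the Modes*

Apply Lemma 1 to the undamped network $(M,0,L,F)$ with $\alpha=\sigma/5$. We call the result the *core*. It has $n_{\rm c}\le\exp(C\sigma^{-5})$ vertices, inertia $M_{\rm c}$ and stiffness $L_{\rm c}$. Let $A_{\rm c}=M_{\rm c}^{-1/2}L_{\rm c}M_{\rm c}^{-1/2}$ and $\mathcal L=M^{-1/2}LM^{-1/2}$.

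We verify (4). For $z$ as in Lemma 2, $\mathrm{Re}\sqrt z\geq\sigma/5$. Hence $E^T(zI+A_{\rm c})^{-1}E$ is within $\sigma$ of $E^T(zI+\mathcal L)^{-1}E$. The number $s=\sqrt{z+\gamma^2/4}-\gamma/2$ satisfies $s^2+\gamma s=z$, $\mathrm{Re}\,s\geq\delta$ and $|s|\le3$. The resolvent identity gives

$$\|G(s)-E^T(zI+\mathcal L)^{-1}E\|\le6\delta/\sigma^2.$$

Together with (6), this proves (4). Let $T$ be given by Lemma 2.

Split the modes as $\Lambda=\mathrm{diag}(\Lambda_1,\Lambda_0)$, where $\Lambda_1\succcurlyeq\lambda_0I$ and $\Lambda_0\prec\lambda_0I$ have sizes $d_1$ and $d_0$. Write $B=\mathrm{col}(B_1,B_0)$ and $T=[T_1,T_0]$ accordingly. Empty blocks are omitted. The modes in $\Lambda_1$ will be embedded by the following lemma.

**Lemma 3.** *Let $A$ and $\Lambda_1$ be symmetric and $\|J_{\rm o}\|<1$. Define*

$$R=J_{\rm o}\Lambda_1-AJ_{\rm o},\quad S=(I-J_{\rm o}^TJ_{\rm o})^{1/2},\quad V=RS^{-1},\quad\tilde\Lambda=(S\Lambda_1-V^TJ_{\rm o})S^{-1},$$

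$$\mathcal A=\begin{bmatrix}A&V\\V^T&\tilde\Lambda\end{bmatrix},\qquad J=\begin{bmatrix}J_{\rm o}\\S\end{bmatrix}.$$

*Then $\mathcal A$ is symmetric, $J^TJ=I$, $\mathcal AJ=J\Lambda_1$, and $\|\tilde\Lambda-\Lambda_1\|_F\le2\|S^{-1}\|^2\|J_{\rm o}^TR\|_F$.*

*Proof.* The two identities follow by substitution. Symmetry follows from

$$S\tilde\Lambda S=\Lambda_1-J_{\rm o}^TJ_{\rm o}\Lambda_1-\Lambda_1J_{\rm o}^TJ_{\rm o}+J_{\rm o}^TAJ_{\rm o}.$$

The commutator $X=S\Lambda_1-\Lambda_1S$ satisfies $SX+XS=R^TJ_{\rm o}-J_{\rm o}^TR$. In an eigenbasis of $S$, this gives $\|X\|_F\le\|S^{-1}\|\|J_{\rm o}^TR\|_F$. Finally, $\tilde\Lambda-\Lambda_1=XS^{-1}-S^{-1}R^TJ_{\rm o}S^{-1}$. □

Since we will take entrywise absolute values, the residual $R$ must be small in the Frobenius norm. We also want it to vanish on the core, whose stiffness may be nearly singular. To this end we attach *pendant* vertices to the core: $\ell$ layers of $n_{\rm c}$ resonators, and one further vertex at each terminal.

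Divide $[\lambda_0,4]$ into $\ell$ disjoint intervals of equal length. Choose $\lambda_j$ in the $j$-th interval, and let $\Pi_j$ be the spectral projection of $\Lambda_1$ for that interval. With $A_k=A_{\rm c}+k^{-1}I$, define the Z-matrix

$$A=\begin{bmatrix}A_k+\kappa EE^T&-gI&\cdots&-gI&-\sqrt\kappa E\\-gI&\lambda_1I&&&\\\vdots&&\ddots&&\\-gI&&&\lambda_\ell I&\\-\sqrt\kappa E^T&&&&2I\end{bmatrix}. \tag{7}$$

The core and pendant coordinates together are called *ordinary*. Set

$$J_{\rm c}=\chi T_1,\quad R_{\rm c}=J_{\rm c}\Lambda_1-A_kJ_{\rm c},\quad J_j=-g^{-1}R_{\rm c}\Pi_j,\quad J_*=\sqrt\kappa E^TJ_{\rm c},$$

$$J_{\rm p}=\mathrm{col}(J_1,\dots,J_\ell,J_*),\qquad J_{\rm o}=\mathrm{col}(J_{\rm c},J_{\rm p}),\qquad Y_{\rm o}=\mathrm{col}(\chi T_0,0).$$

By (5) and the rank bound, $\|R_{\rm c}\|\le C/k$, $\|R_{\rm c}\|_F\le C\sqrt{m/k}$ and $\|J_{\rm c}\|_F\le C\sqrt{mk}$. The projections $\Pi_j$ are mutually orthogonal, so

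$$\|J_{\rm p}\|\le C\Big(\frac1{gk}+\sqrt\kappa\Big)\le C\theta^6,\qquad\|[J_{\rm o},Y_{\rm o}]\|^2\le\chi^2\|T\|^2+\|J_{\rm p}\|^2\le1-\frac{\theta^8}2. \tag{8}$$

The core rows of $R=J_{\rm o}\Lambda_1-AJ_{\rm o}$ vanish by construction. The other row blocks are $J_j(\Lambda_1-\lambda_jI)+gJ_{\rm c}$ and $J_*(\Lambda_1-I)$. Therefore

$$\|R\|_F\le C\sqrt m\Big(\frac1{\ell g\sqrt k}+g\sqrt{\ell k}+\sqrt\kappa\Big)=C\sqrt m\,(2\theta^7+\theta^6).$$

Apply Lemma 3, and call the $d_1$ added coordinates *signed*. Since $\|S^{-1}\|\le\sqrt2\,\theta^{-4}$ and $\|J_{\rm o}^TR\|_F\le\|J_{\rm p}\|\|R\|_F$, we obtain

$$V=\mathcal O_F(\theta^2),\qquad\tilde\Lambda-\Lambda_1=\mathcal O_F(\theta^4). \tag{9}$$

The core rows of $V$ are zero. For the input matrix $\hat B=\chi^{-1}E$, the first identity in (5) gives

$$J^T\hat B=B_1. \tag{10}$$

Thus $(\mathcal A,\hat B)$ contains the modes $(\Lambda_1,B_1)$ with their exact frequencies and residues.

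*B. Absorbers and Twin Vertices*

The matrix $\mathcal A$ also has unwanted modes, and it is not a Z-matrix. We first identify the forces that excite the unwanted modes. Define

$$Y_{\rm s}=-S^{-1}J_{\rm o}^TY_{\rm o},\qquad Y=\mathrm{col}(Y_{\rm o},Y_{\rm s}).$$

Then $J^TY=0$. By (8), $I-[J_{\rm o},Y_{\rm o}]^T[J_{\rm o},Y_{\rm o}]\succ0$. The Schur complement of its leading block is $I-Y^TY$, so $\|Y\|\le1$. Put

$$B_*=\hat B-JB_1-YB_0,\qquad R_*=\mathcal AY-Y\Lambda_0.$$

By (10) and Lemma 3, $J^TB_*=0$ and $J^TR_*=0$. The core rows of these two matrices are, respectively,

$$(\chi^{-1}-\chi)E+\chi(E-TB)\qquad\text{and}\qquad\chi(A_kT_0-T_0\Lambda_0+\kappa EE^TT_0).$$

In both matrices, the terminal rows are therefore $\mathcal O(\theta^8)$ and the other core rows are $\mathcal O(\theta^{56})$. The pendant rows are $\mathcal O(\theta^2)$ by (7)–(9). A vector $v$ with $J^Tv=0$ has signed part $-S^{-1}(J_{\rm c}^Tv_{\rm c}+J_{\rm p}^Tv_{\rm p})$, so the signed rows are $\mathcal O(\theta^4)$.

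Let $\Gamma$ be the infinite block row with blocks $(\Lambda_0/(2\lambda_0))^jB_0$, $j\geq0$, and let $W=(\Gamma\Gamma^T)^{1/2}$. Then $\|W\|_F^2\le2m$. A geometric series and the polar decomposition of $\Gamma$ give

$$(zI+\Lambda_0)^{-1}B_0=W\zeta(z),\qquad\|\zeta(z)\|\le2/|z|,\qquad\text{for }|z|\geq4\lambda_0. \tag{11}$$

We add $m+d_0$ *absorber* coordinates, coupled to $\mathcal A$ by

$$U=\theta^{-1}[B_*,\ R_*W]=\mathrm{col}(U_{\rm o},U_{\rm s}).$$

Then $U^TJ=0$, so the embedded modes do not move the absorbers. The rows of $U$ satisfy

$$\text{terminal: }\mathcal O_F(\theta^7),\qquad\text{other core: }\mathcal O_F(\theta^{55}),\qquad\text{pendant and signed: }\mathcal O_F(\theta). \tag{12}$$

To remove the signs, give each of the $d+m$ signed and absorber coordinates a *partner*. Define

$$N=[V,\ U_{\rm o}],\qquad\Lambda_+=\mathrm{diag}(\Lambda_1,I),\qquad H=\begin{bmatrix}\tilde\Lambda-\Lambda_1&U_{\rm s}\\U_{\rm s}^T&0\end{bmatrix},$$

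$$K_{\rm s}=|N|^TJ_{\rm o}S^{-1},\qquad K_{\rm a}=\theta^{-1}\big[0,\ (K_{\rm s}Y_{\rm s}-|N|^TY_{\rm o})W\big],\qquad K=[K_{\rm s},K_{\rm a}],$$

where the zero block of $K_{\rm a}$ has $m$ columns. The final normalized stiffness matrix is

$$\hat{\mathcal A}=\begin{bmatrix}A&N&-|N|\\N^T&\Lambda_++H&K^T\\-|N|^T&K&\lambda_0I-|H|-|K|-|K|^T\end{bmatrix}. \tag{13}$$

By (8), (9) and (12), $N$ and $H$ are $\mathcal O_F(\theta)$, while $|N|^TJ_{\rm o}$ and $|N|^TY_{\rm o}$ are $\mathcal O_F(\theta^7)$. Hence $K_{\rm s}=\mathcal O_F(\theta^3)$ and $K_{\rm a}=\mathcal O_F(\theta^2)$. In particular,

$$\hat{\mathcal A}=\mathrm{diag}(A_{\rm c},\lambda_1I,\dots,\lambda_\ell I,2I,\Lambda_+,\lambda_0I)+\mathcal O(\theta). \tag{14}$$

Let $\Pi_{\rm a}$ be the coordinate projection onto the absorbers and their partners. Extend $J$, $Y$, $B_*$ and $\hat B$ by zero rows, and define

$$\Psi(s)=(s^2+\gamma s)I+s\Pi_{\rm a}+\hat{\mathcal A},\qquad\hat G(s)=\hat B^T\Psi(s)^{-1}\hat B. \tag{15}$$

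**Proposition 1.** *The matrix $\hat{\mathcal A}$ is positive definite. Moreover, $\hat G$ is the transfer function of a physical network with the same terminals as $\Sigma$, in which every terminal has a spring to ground and every vertex is connected to a terminal by springs.*

*Proof.* First, replace each signed or absorber coordinate $\xi_i$ and its partner $\pi_i$ by the *twin* coordinates $(\pi_i\pm\xi_i)/\sqrt2$. This orthogonal change leaves $\Pi_{\rm a}$ and $\hat B$ unchanged. The off-diagonal entries of $\hat{\mathcal A}$ that involve twins are of three kinds.

- Between an ordinary vertex $u$ and a twin of $i$, the entry is $(-|N_{ui}|\pm N_{ui})/\sqrt2$.
- Between twins of $i$ and $j\neq i$, it is $\frac12(-|H_{ij}|-|K_{ij}|-|K_{ji}|\pm H_{ij}\pm K_{ij}\pm K_{ji})$.
- Between the two twins of $i$, it is $\frac12(\lambda_0-(\Lambda_+)_{ii}-H_{ii}-|H_{ii}|-2|K_{ii}|)$.

All are nonpositive, so $\hat{\mathcal A}$ is a Z-matrix in the twin coordinates.

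Second, we estimate its Schur complements, using the coordinates of (13). By (14), the block outside the core is positive definite. Its inverse differs by $\mathcal O(\theta)$ from the inverse of the corresponding diagonal matrix in (14).

A core vector $x$ exerts the force $-\sqrt\kappa E^Tx$ on the last block of (7). By (12) and $\ell g^2=\theta^{70}$, its force on all other non-core coordinates has squared norm at most

$$\mathcal O(\theta^{14})\|E^Tx\|^2+\mathcal O(\theta^{70})\|x\|^2.$$

Also, $\theta^{70}\|x\|^2\le\theta^{14}x^TA_kx$. The Schur complement onto the core is thus $A_k+\frac\kappa2EE^T+\Xi$, where

$$|x^T\Xi x|\le\mathcal O(\theta^{13})\|E^Tx\|^2+\mathcal O(\theta^{14})\,x^TA_kx. \tag{16}$$

Since $\kappa=\theta^{12}$, this Schur complement is positive definite, and so is $\hat{\mathcal A}$.

Let $\Theta$ and $\hat\Theta$ be the Schur complements of $A_k$ and $\hat{\mathcal A}$ onto the terminals. We have $\|\Theta\|\le2$. Schur complements are monotone in the semidefinite order, so (16) gives

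$$\hat\Theta=\Theta+\tfrac\kappa2I+\mathcal O(\theta^{13}).$$

Let $f=\mathrm{col}(f_1,\dots,f_m)$. The Z-matrix $A_k$ satisfies $A_kM_{\rm c}^{1/2}\mathbf 1\geq0$. Eliminating its non-terminal rows yields $\Theta f\geq0$. Since $f_a\geq1$ and $\|f\|=\sqrt\mu$, every entry of $\hat\Theta f$ is positive.

Third, return to the twin coordinates and discard the vertices not connected to a terminal. This does not change $\hat G$. Extend $f$ to the vector $w$ for which $\hat{\mathcal A}w$ vanishes outside the terminals. Then $w$ is entrywise positive, and $\hat{\mathcal A}w$ equals $\hat\Theta f$ on the terminals. With $Q=\chi\,\mathrm{diag}(w)$, set

$$\hat M=Q^2,\qquad\hat D=Q(\gamma I+\Pi_{\rm a})Q,\qquad\hat L=Q\hat{\mathcal A}Q,\qquad\hat F=E\,\mathrm{diag}(f). \tag{17}$$

The matrices $\hat M$ and $\hat D$ are positive diagonal, $\hat L$ is a grounded Laplacian, and $Q^{-1}\hat F=\hat B$. This is the required network. □

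*C. Error Analysis*

The error estimate rests on dissipation. Every force that excites an unwanted mode acts along a direction sensed by the absorbers, and their dampers bound the response in those directions independently of $\gamma$.

**Proposition 2.** *The transfer function (15) satisfies $\|\hat G-\tilde G\|_{\omega_0}=\mathcal O(\theta)$. Under the hypotheses of part 2) of Theorem 1, $\|\hat G-\tilde G\|_0=\mathcal O(\theta)$.*

*Proof.* Let $\mathrm{Re}\,s\geq0$, $|s|\geq\omega_0$ and $z=s^2+\gamma s$. Then $|z|\geq|s|^2\geq4\lambda_0$. For every complex vector $x$,

$$\mathrm{Re}\big(\bar s\,x^*\Psi(s)x\big)\geq|s|^2\big(\gamma\|x\|^2+\|\Pi_{\rm a}x\|^2\big), \tag{18}$$

so $\Psi(s)$ is invertible.

The identities $U^TJ=0$ and $K_{\rm s}S=|N|^TJ_{\rm o}$ give $\hat{\mathcal A}J=J\Lambda_1$. Also $\Pi_{\rm a}J=0$. With $B_\perp=\hat B-JB_1=B_*+YB_0$, equation (10) yields

$$\hat G=B_1^T(zI+\Lambda_1)^{-1}B_1+B_\perp^T\Psi^{-1}B_\perp.$$

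Define

$$x_0=Y(zI+\Lambda_0)^{-1}B_0,\qquad b=B_\perp-\Psi x_0.$$

Since $J^TY=0$ and $\hat B^TY=E^TT_0=B_0^T$, we have $B_\perp^Tx_0=B_0^T(zI+\Lambda_0)^{-1}B_0$. Using $\Psi=\Psi^T$, we obtain

$$\hat G-\tilde G=x_0^Tb+b^T\Psi^{-1}b. \tag{19}$$

Let $\hat U=\mathrm{col}(U,K_{\rm a})$ be the block of $\hat{\mathcal A}$ that couples the absorbers to all other coordinates. By (11) and the definitions of $U$ and $K_{\rm a}$, the non-absorber rows of $b$ equal $\hat Ub_1$ and its absorber rows equal $b_2$, where

$$b_1=\theta\,\mathrm{col}(I,-\zeta(z)),\qquad b_2=-U^TY(zI+\Lambda_0)^{-1}B_0.$$

Both are $\mathcal O(\theta)$, and hence so is $b$. Since $\|x_0\|\le2/|s|^2$, the first term of (19) is $\mathcal O(\theta)/|s|^2$.

For $|s|\geq3$, (14) gives $\|\hat{\mathcal A}\|\le5$ and thus $\|\Psi^{-1}\|\le9/|s|^2$. The second term of (19) is then $\mathcal O(\theta^2)/|s|^2$.

For $|s|\le3$, take a unit vector $v$ and let $x=\Psi^{-1}bv$. Denote its absorber part by $x_{\rm a}$ and its remaining part by $x'$. The absorber rows of $\Psi x=bv$ read

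$$\hat U^Tx'+(z+s+1)x_{\rm a}=b_2v,$$

so $\|\hat U^Tx'\|\le16\|x_{\rm a}\|+\mathcal O(\theta)$. By (18),

$$|s|\,\|x_{\rm a}\|^2\le|x^*bv|\le\|b_1\|\|\hat U^Tx'\|+\|b_2\|\|x_{\rm a}\|\le\mathcal O(\theta)\big(\|x_{\rm a}\|+\theta\big).$$

Thus $x_{\rm a}$ and $\hat U^Tx'$ are $\mathcal O(\theta)$. It follows that

$$b^T\Psi^{-1}bv=b_1^T\hat U^Tx'+b_2^Tx_{\rm a}=\mathcal O(\theta^2),$$

which proves the first assertion.

Under the hypotheses of part 2), $d_0=0$ and $x_0=0$. Then (11) is not needed, and the same argument applies for $|s|\geq\omega_0/4$. Moreover, $A_{\rm c}\succcurlyeq\omega_0^2I$, so (14) gives $\hat{\mathcal A}\succcurlyeq\omega_0^2I/8$. For $\mathrm{Re}\,s\geq0$ and $|s|\le\omega_0/4$, we therefore have $\mathrm{Re}(x^*\Psi x)\geq\omega_0^2\|x\|^2/16$. Hence $\Psi^{-1}=\mathcal O(1)$ there, and (19) is $\mathcal O(\theta^2)$. □

*Proof of Theorem 1.* By the choice of $\theta$, the errors in Proposition 2 are at most $\epsilon/2$. The network (17) has at most $2d+(\ell+1)n_{\rm c}+3m$ vertices, and

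$$(\ell+1)n_{\rm c}+3m+1\le\exp(\sigma^{-6})\le e^{1/\delta}.$$

This proves part 2).

For part 1), add one vertex with mass $\mu_0$ and a damper $\gamma\mu_0$ to ground. Attach to it the springs $u=\hat L\mathbf 1$ that previously went to ground. By Proposition 1, the new network is floating. Eliminating the added vertex perturbs $s^2\hat M+s\hat D+\hat L$ by

$$-\frac{uu^T}{\mu_0(s^2+\gamma s)+\mathbf 1^Tu}.$$

This tends to zero as $\mu_0\to\infty$, uniformly for $\mathrm{Re}\,s\geq0$ and $|s|\geq\omega_0$. On the same set, $(1+|s|^2)\|\Psi(s)^{-1}\|$ is bounded because $\gamma>0$. A sufficiently large $\mu_0$ therefore changes $\hat G$ by at most $\epsilon/2$ in the norm (3). □

*D. An A Priori Order for Non-Proportional Damping*

To apply Theorem 1 to general damping, we approximate the network by a modal model with uniform damping.

**Lemma 4.** *Let $\Sigma$ satisfy Assumption 1 with $\gamma M\preccurlyeq D\preccurlyeq\bar\gamma M$ and $0<\gamma\le\bar\gamma\le1/4$. There is a modal model with damping rate $\gamma$ and order at most $Cm\gamma^{-1}\log(2/\gamma)$ such that $\|G-\tilde G\|_\gamma\le C\bar\gamma$.*

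*Proof.* Let $\Delta=M^{-1/2}DM^{-1/2}-\gamma I\succcurlyeq0$, and define

$$s(z)=\sqrt{z+\gamma^2/4}-\gamma/2,\qquad h(z)=E^T(zI+s(z)\Delta+\mathcal L)^{-1}E.$$

Then $G(s)=h(s^2+\gamma s)$ for $s\neq0$ in the closed right half-plane. The function $h$ is analytic off $(-\infty,0]$ and positive definite on $(0,\infty)$. Its imaginary part is negative semidefinite in the upper half-plane, and $zh(z)\to I$ as $z\to+\infty$. By the Stieltjes representation theorem [17], applied to the quadratic forms of $h$, these properties imply

$$h(z)=\int_{[0,\infty)}\frac{d\nu(\lambda)}{z+\lambda}$$

for a real positive semidefinite matrix measure $\nu$ of total mass $I$.

For $\lambda\geq2$, put $\omega=\sqrt{\lambda-\gamma^2/4}$ and $X=(-\lambda I+(i\omega-\gamma/2)\Delta+\mathcal L)^{-1}E$. A Neumann series bounds this inverse by $4/\lambda$. By Stieltjes inversion, $\nu$ has the density $\omega X^*\Delta X/\pi$ on this range. The density is bounded by $C\bar\gamma\lambda^{-3/2}$, and its derivative by $C\bar\gamma\lambda^{-5/2}$.

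Let $\phi$ equal $1$ on $[0,2]$ and $0$ on $[4,\infty)$, and be linear in between. Let $\varrho$ be the density of $(1-\phi)\nu$. Both $\varrho(\lambda)$ and $\lambda\varrho(\lambda)$, extended by zero, are $C\bar\gamma$-Lipschitz on $\mathbb R$ and bounded by $C\bar\gamma(1+|\lambda|)^{-1/2}$.

The integral of any such function against $(z+\lambda)^{-1}$ is bounded by $C\bar\gamma$. Indeed, on $|\lambda+\mathrm{Re}\,z|\le1$ we subtract its value at $-\mathrm{Re}\,z$, and elsewhere we apply Hölder's inequality with exponents $3$ and $3/2$. Using $z/(z+\lambda)=1-\lambda/(z+\lambda)$, we obtain

$$\Big\|\int\frac{\varrho(\lambda)\,d\lambda}{z+\lambda}\Big\|\le\frac{C\bar\gamma}{1+|z|}. \tag{20}$$

Now compress multiplication by $\lambda$ on $L^2(\phi\nu)$ to the vector polynomials of degree less than $q$. This block Gauss rule gives a modal model of order at most $mq$ with

$$B^T\Lambda^jB=\int\lambda^j\phi\,d\nu\qquad(0\le j<q).$$

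Its error against $\int(z+\lambda)^{-1}\phi\,d\nu$ is at most twice the best uniform error of approximating $(z+\lambda)^{-1}$ on $[0,4]$ by a polynomial of degree less than $q$.

Let $z=s^2+\gamma s$ with $\mathrm{Re}\,s\geq0$ and $|s|\geq\gamma$. Then

$$2(\mathrm{Re}\sqrt z)^2=|z|+\mathrm{Re}\,z\geq|s|\sqrt{|s|^2+\gamma^2}-|s|^2\geq(\sqrt2-1)\gamma^2.$$

Substitute $\lambda=4\sin^2(\vartheta/2)$. On the strip $|\mathrm{Im}\,\vartheta|\le\gamma/6$, both factors $\sqrt z\pm2i\sin(\vartheta/2)$ of $z+\lambda$ have real part at least $\gamma/4$. Truncating the cosine series in $\vartheta$ therefore gives a polynomial with error at most $C\gamma^{-3}e^{-\gamma q/6}$. For $|s|\geq3$, the geometric series gives the error $C(4/9)^q|s|^{-2}$. The choice $q=\lceil C\gamma^{-1}\log(2/\gamma)\rceil$, together with (20), proves the lemma. □

**Theorem 2.** *Let $\Sigma$ satisfy Assumption 1 with $\gamma M\preccurlyeq D\preccurlyeq\rho\gamma M$, where $\gamma>0$ and $\rho\geq1$. For all $\epsilon,\omega_0\in(0,1]$, Problem 1 has a solution with*

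$$r\le\frac{Cm}{\gamma}\log\frac2\gamma+\exp\!\Big(\Big(\frac{2\rho\mu}{\epsilon\omega_0}\Big)^{C}\Big) \tag{21}$$

*vertices. The solution is floating if $\Sigma$ is floating.*

*Proof.* Let $\delta$ be the tolerance of Theorem 1 for the accuracy $\epsilon/2$. Then $\delta\le\min(\epsilon/2,\omega_0)$.

Suppose first that $\rho\gamma\le c\delta$, with $c$ a sufficiently small absolute constant. Lemma 4 gives a modal model with $\|G-\tilde G\|_\gamma\le\delta$. This implies (6), so Theorem 1 yields the result.

Otherwise, $\gamma>c\delta/\rho$. Apply Lemma 1 with $\alpha=c\,\epsilon(\gamma\omega_0)^2/\mu$. It gives the required bound for $|s|\geq5$. As in (18), the mass-normalized resolvents of the original and clustered networks are bounded by $1/(\gamma\omega_0)$ for $\mathrm{Re}\,s\geq0$ and $|s|\geq\omega_0$. For $|s|\le5$ in this set, replacing $s$ by $s+\alpha$ thus changes $G$ and $G_{\rm c}$ by at most $C\alpha/(\gamma\omega_0)^2$. Lemma 1 at $s+\alpha$ then gives $\|G-G_{\rm c}\|_{\omega_0}\le\epsilon$. The number of clusters is bounded by the second term of (21). □

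**Remark 2.** *The first case of the proof shows that $\rho$ can be omitted from (21) when $D\preccurlyeq c\delta M$. All sufficiently light positive definite damping is covered in this way, however non-proportional.*

## V. HYPERCUBE NETWORK EXAMPLE

This section compares (21) with what unstructured models and clustering can achieve. Let $\tau$ be a sufficiently small absolute constant. Given a small $\gamma>0$, choose an odd integer $q$ such that $h=1/(20q)$ satisfies $\tau h/2\le\gamma\le\tau h$.

The network has two terminals of unit mass and one vertex of mass $2^{-q}$ for each $\xi\in\{-1,1\}^q$. Let $\mathcal T(\xi,\xi')$ be the probability of moving from $\xi$ to $\xi'$ when each coordinate $j$ is flipped independently with probability $1/4+jh$. The springs are as follows.

- Distinct cube vertices $\xi$ and $\xi'$ are joined by a spring of stiffness $2^{-q-1}\mathcal T(\xi,\xi')$.
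- Each $\xi$ is joined by a spring of stiffness $\tau2^{-q}$ to the first terminal if $\sum_j\xi_j>0$, and to the second terminal otherwise.

With $D=\gamma M$, this is a floating network that satisfies Assumption 1 with $m=\mu=2$.

**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for all sufficiently small $\gamma$. Suppose that $\|G(i\omega)-\hat G(i\omega)\|\le\epsilon_0$ for $\omega\in[1/2,1]$.*

1) *If $\hat G$ is any proper rational transfer function, its McMillan degree is at least $c/\gamma$.*
2) *If $\hat G$ is the clustered model of any partition, the partition has at least $e^{c/\gamma}$ clusters.*

*Proof.* With the terminals held fixed, the eigenfunctions on the cube are the products $\prod_{j\in S}\xi_j$. Denote their eigenvalues by $\lambda_S$. The function $\xi_j$ has eigenvalue $\lambda_j=\tau+1/4+jh$, and $\lambda_S\geq\tau+3/8$ for $|S|\geq2$.

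Let $a_S$ be the squared Fourier coefficients of $\mathrm{sign}(\sum_j\xi_j)$. They sum to one and $a_\emptyset=0$. The $q$ weights with $|S|=1$ are equal, and their sum is at least $2/\pi$ [18]. For $v=(1,-1)^T/\sqrt2$ and $z=s^2+\gamma s$, eliminating the cube gives

$$v^TG(s)v=\frac1{z+\tau/2-\tau^2\Phi(z)/2},\qquad\Phi(z)=\sum_S\frac{a_S}{z+\lambda_S}. \tag{22}$$

Take $q/4\le j\le q/2$, and evaluate at $s=i\omega$ with $\omega^2=\lambda_j$ (a peak) or $\omega^2=\lambda_j+h/2$ (a valley). Then $\mathrm{Im}\,z\in[\tau h/4,\tau h]$. In $\mathrm{Re}\,\Phi$, the terms placed symmetrically about $\omega^2$ cancel, and the other poles are at distance at least $c$. Hence $|\mathrm{Re}\,\Phi|\le C$. Moreover, $-\mathrm{Im}\,\Phi$ lies in $[10/\tau,C/\tau]$ at a peak and in $[0,C\tau]$ at a valley.

The denominator in (22) thus has modulus between $1/5$ and $1/2$. Once $h\le\tau^2$, the quantity $-\mathrm{Im}\,v^TGv$ is at least $20\tau$ at each peak and at most $C\tau^3$ at each valley. With $\epsilon_0=\tau^3$, the function $p(\omega)=-\mathrm{Im}\,v^T\hat G(i\omega)v$ satisfies

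$$p\geq19\tau\ \text{ at the peaks},\qquad p\le C\tau^3\ \text{ at the valleys}. \tag{23}$$

It therefore crosses the level $\tau$ at least $q/4-1$ times. Its degree as a rational function of $\omega$ is at most twice the McMillan degree of $\hat G$. This proves 1).

For a clustered model with generalized stiffness eigenvalues $\hat\lambda_l$, we have

$$p(\omega)=\sum_l\frac{r_l\,\gamma\omega}{(\hat\lambda_l-\omega^2)^2+\gamma^2\omega^2},\qquad r_l\geq0.$$

Suppose that no $\hat\lambda_l$ lies in $(\lambda_j-h/2,\lambda_j+h/2)$. Then each term at the $j$-th valley is at least a quarter of its value at the $j$-th peak, contradicting (23). The clustered model consequently has at least $q/4-1$ eigenvalues below $\tau+1/4+1/32$.

In the span of the corresponding lifted eigenvectors, require zero values at both terminals and zero mean on the cube. This leaves a space of dimension at least $q/4-4$, whose elements are constant on clusters. Compare the Rayleigh quotient of such an element with the eigenvalues $\lambda_S$. At most a quarter of its squared norm can lie in the terms with $|S|\geq2$, so at least three quarters lies in the span of $\xi_1,\dots,\xi_q$.

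Let $\Pi$ denote averaging over the clusters induced on the cube. Summing over an orthonormal basis of this space gives, for the uniform probability measure,

$$\sum_{j=1}^q\|\Pi\xi_j\|^2\geq\tfrac34\,(q/4-4). \tag{24}$$

We finish with the standard level-one inequality [18]. If a cluster has probability $\beta$ and mean vector $\bar\xi$, Jensen's inequality gives

$$\beta e^{\|\bar\xi\|^2}\le\mathbb E\,e^{\bar\xi^T\xi}\le e^{\|\bar\xi\|^2/2}.$$

Thus $\|\bar\xi\|^2\le2\log(1/\beta)$. Averaging over at most $r$ clusters bounds the left side of (24) by $2\log r$. Since $q\geq c/\gamma$, this proves 2). □

Theorem 2, applied with $\epsilon=\epsilon_0$ and $\omega_0=1/2$, completes the comparison for this example.

| Type of reduced model | Size as $\gamma\to0$ |
|---|---|
| Any linear model | at least $c/\gamma$ |
| Physical network of Theorem 2 | at most $C\gamma^{-1}\log(2/\gamma)$ |
| Any clustered model | at least $e^{c/\gamma}$ |

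## VI. CONCLUSION

We have shown that a sufficiently accurate, uniformly damped modal model of a lightly damped network can be realized with positive masses, dampers and springs, up to a prescribed error above a cutoff frequency. The realization uses two vertices per mode and an overhead independent of the network size and of the damping. At fixed accuracy, cutoff, terminals and damping spread, the worst-case order of physical models therefore grows with $1/\gamma$ as that of unstructured models does, up to a logarithm. The order of clustered models can grow exponentially.

The results have three limitations. They concern the terminal response rather than all vertex trajectories. For floating networks they say nothing below the cutoff, and the rigid-body limit preserved in [1] is not retained. Finally, the proved overhead is far too large for practical use, and we do not claim that it is optimal. Reducing it, and covering arbitrary mixtures of heavy and light dampers with a uniform overhead, are subjects for further work.
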